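# PIECEWISE STATIONARY SUBOPTIMAL CONTROLS FOR CONTINUOUS TIME MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite continuous time Markov chain, with jump rates and cost rates bounded by one, is to be controlled over a horizon $T\ge1$ so that the expected cost per unit time is within $\varepsilon$ of the minimum. Let $N$ be the number of stationary strategies which must be used in succession, in the worst case over models of size $m$. We show that

$$\log N=(1+o(1))\Big[\log T+\sqrt{2\log m\,\log(1/\varepsilon)}\,\Big]$$

when $T\le\varepsilon^{-1/2}$ and $\log(1/\varepsilon)$ grows faster than $\log m$ but more slowly than every power of $m$. For longer horizons and the same range of accuracies, $\log N$ is determined asymptotically within a factor of four. The upper bound in the formula is attained by an algorithm. If the strong exponential time hypothesis holds, then neither the power of $T$ nor the constant $\sqrt2$ in its running time can be lowered.

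## 1. Introduction

Let $x_t$ be a finite Markov chain in continuous time whose jump rates depend on a control $u_t$. The controller observes the state and wishes to minimize

$$\frac1T\,E\int_0^T k(x_t,u_t)\,dt. \tag{1.1}$$

The minimum total cost solves a differential equation $dc/dt=h(c)$, where $h$ is the minimized Hamiltonian. Varaiya [1] proposed this equation, up to a normalization, as an algorithm for the long run problem. The minimizers along its trajectory are stationary strategies with successively better error bounds. He also stressed that optimal strategies may be too complicated to find or to use, so that one needs simple strategies with guaranteed performance.

Two questions arise. How many stationary strategies does it take to follow the trajectory with a given accuracy, that is, to come within $\varepsilon$ of the minimum of (1.1)? And how much computation does it take?

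Miller [2] proved that some optimal control uses finitely many stationary strategies in succession; see also [3]. Shen [4] obtained locally uniform bounds on the number of switchings of piecewise analytic systems. Majumdar, Salamati and Soudjani [5] studied the decidability of the exact problem. Approximation methods are given in [6,7,8]. The best dependence on accuracy stated there is a running time proportional to $\varepsilon^{-1/4}$, and no matching lower bounds are given.

We obtain three results.

1. An algorithm finds an $\varepsilon$-optimal control with at most $9T(4md)^{d+1}$ stationary pieces, where $d$ is about $\sqrt{2\log(T/\varepsilon)/\log m}$. It spends polynomial time on each piece.
2. A family of chains with at most four controls per state gives a lower bound with the same exponent, in the range of parameters stated in the abstract. This result is unconditional.
3. Under the strong exponential time hypothesis, the exponent of the running time cannot be improved, in the sense of Corollary 5.1, even if only the minimum cost is wanted.

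For example, if $T=1$ and $\varepsilon=m^{-\kappa}$ for a fixed integer $\kappa\ge1$, then for large $m$ the worst case number of pieces lies between $m^{\sqrt{2\kappa}-4}$ and $m^{\sqrt{2\kappa}+2}$.

The square root has a simple origin. A layer of states can multiply the number of switchings by about $m$. The $l$th layer then oscillates with frequency $m^l$, and a state with unit jump rate attenuates such an oscillation by $m^{-l}$. So $d$ layers produce $m^d$ switchings which are worth about $m^{-d^2/2}$. The algorithm shows that no chain can do essentially better than this.

The construction behind the lower bounds is carried out in the Appendix.

## 2. Problem Formulation

The states are $1,\dots,s$. In state $i$ the control is taken from a finite set $U(i)$. A *strategy* is an element $v$ of $U=U(1)\times\dots\times U(s)$. It determines a stochastic matrix $P(v)$ and a cost vector $k(v)$, whose $i$th rows depend on $v(i)$ alone. The generator of the chain is $Q(v)=P(v)-I$.

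We assume $\|k(v)\|\le1$, where $\|\cdot\|$ is the maximum norm. Any finite model takes this form after a change of the units of time and cost. The *size* of the model is $\sum_i|U(i)|^2$. It is proportional to $s$ when the control sets are of bounded cardinality. Throughout, $m\ge2$, $T\ge1$, $0<\varepsilon<1$, and $\log$ has base 2.

As in [1] let

$$H(c,v)=Q(v)c+k(v),\qquad h_i(c)=\min_v H_i(c,v).$$

Both functions are Lipschitz in $c$ with constant 2.

From now on $t$ is the time *remaining*. A *schedule* is a piecewise constant function $u:[0,T]\to U$, and its *pieces* are its intervals of constancy. Define $c^u$ and $c$ by

$$\dot c^u=H(c^u,u(t)),\qquad \dot c=h(c),\qquad c^u(0)=c(0)=0. \tag{2.1}$$

The vector $J(u)=c^u(T)/T$ lists the costs (1.1) for the various initial states, and $J^*=c(T)/T$ lists their minima [2]. The trajectory of the algorithm in [1, (5.5)], started at $0$, differs from $c(t)$ by a multiple of $\mathbf 1=(1,\dots,1)'$. It therefore has the same minimizers.

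The *loss* of $u$ is $\max_i[J_i(u)-J_i^*]$. Let $N(m,T,\varepsilon)$ be the least integer such that every model of size at most $m$ has a schedule with that many pieces or fewer and with loss at most $\varepsilon$.

The following standard comparison rests on the same observation as [1, Lemma 5.1].

**Lemma 2.1** Let $F(t,x)$ be either $h(x)$ or $H(x,u(t))$. Suppose $x,y$ are Lipschitz, $x(0)=y(0)$, and almost everywhere $\dot x-F(t,x)\le\dot y-F(t,y)+\alpha\mathbf 1$. Then $x(t)\le y(t)+\alpha t\mathbf 1$.

*Proof* If $i$ maximizes $x_i-y_i$ then $Q_i(v)(x-y)\le0$ for every $v$, so $F_i(t,x)\le F_i(t,y)$. Hence $\max_i(x_i-y_i)$ has derivative at most $\alpha$ almost everywhere. □

In particular $c\le c^u$, and both have norm at most $t$. It also follows that

$$\text{a change of at most }\eta\text{ in the }\ell^1\text{ norm in each row of }P\text{ changes }J^*\text{ and }J(u)\text{ by at most }\eta T. \tag{2.2}$$

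## 3. An Algorithm

The simplest method holds a minimizer of $H$ fixed over short steps [6]. The work is then proportional to $1/\varepsilon$. Buchholz and Schulz [7] adapt the step length. Fearnley, Rabe, Schewe and Zhang [8] perform several Picard iterations within each step, using piecewise polynomials. They bound the error and the number of pieces for every order, and give algorithms up to order four. Optimizing the order in their estimates leads, for $T=1$, to the exponent $2\sqrt{\log m\log(1/\varepsilon)}$.

We also use Picard iterates, but give each its own step length. The $l$th iterate may have about $m^l$ pieces per unit time in any case, so it can be restarted that often at little extra cost. Each restart uses the most accurate approximation, which is available because all the iterates advance together.

Let the model have size at most $m$. Choose the following parameters:

- $d$ is the least integer with $d\ge2$ and $m^{d(d+1)/2}\ge T/\varepsilon$;
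- $M$ is the power of 2 with $m\le M<2m$, and $\delta_l=M^{-l}/8$ for $0\le l\le d$;
- $\eta$ is the largest power of 2 not exceeding $\min\{\delta_d,\varepsilon/(128T)\}$.

Write $t_l$ for the largest multiple of $\delta_l$, and $t'$ for the largest multiple of $\eta$, not exceeding $t$. Let $[x]$ be the vector $x$ rounded down to multiples of $\eta$. Define

$$x^0(t)=[x(t_0)],$$

$$x^l(t)=[x(t_l)]+\int_{t_l}^tH(x^{l-1},u^{l-1})\,d\sigma,\qquad 1\le l\le d, \tag{3.1}$$

$$x(t)=\int_0^tH(x^d,u^d)\,d\sigma .$$

Here $u^l(t)$ minimizes $H(x^l(t'),\cdot)$, ties being broken by a fixed ordering of each $U(i)$. On successive intervals of length $\eta$ these equations determine $x^0,u^0,\dots,x^d,u^d,x$ in that order.

**Theorem 3.1**

(i) The schedule $u^d$ has loss at most $\varepsilon$, and $\|x(T)/T-J^*\|\le\varepsilon$.

(ii) It has at most $9T(4md)^{d+1}$ pieces.

(iii) If the model and $T$ are rational, with total bit length $L$, then $u^d$ and $x(T)$ can be computed in time $T(4md)^{d+1}\operatorname{poly}(L,\log m,\log(1/\varepsilon))$.

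*Proof* (i) Let $[0,T']$ be the largest initial subinterval of $[0,T]$ on which $\|x\|\le2T$. Since $\eta,\delta_l\le1/8$, induction on $l$ gives $\|x^l\|\le3T$ and $\|H(x^l,u^l)\|\le7T$ there. Hence $\|x^l(t)-x^l(t')\|\le7T\eta$, and

$$0\le H(x^l,u^l)-h(x^l)\le\zeta\mathbf 1,\qquad \zeta=28T\eta. \tag{3.2}$$

Let $e_l$ be the supremum of $\|x^l-x\|$ on $[0,T']$. Then $e_0\le\eta+7T/8\le T$. By (3.1) and (3.2),

$$e_l\le\eta+\delta_l(2e_{l-1}+2e_d+\zeta)\le2\delta_le_{l-1}+\Big(\eta+\frac{e_d}4+\frac\zeta8\Big).$$

Now $2\delta_l\le1/4$, and

$$T\prod_{l=1}^d2\delta_l=T\,4^{-d}M^{-d(d+1)/2}\le\varepsilon/16.$$

Iterating the inequality gives

$$e_d\le\frac\varepsilon{16}+\frac43\Big(\eta+\frac{e_d}4+\frac\zeta8\Big),$$

and therefore

$$4e_d+\zeta\le\tfrac38\varepsilon+8\eta+2\zeta<\varepsilon .$$

On $[0,T']$ we have $\|\dot x-h(x)\|\le2e_d+\zeta$ and $\|\dot x-H(x,u^d)\|\le2e_d$. By Lemma 2.1,

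$$\|x(t)-c(t)\|\le(2e_d+\zeta)t,\qquad \|x(t)-c^{u^d}(t)\|\le2e_dt .$$

In particular $\|x(T')\|<2T$, so $T'=T$. Both assertions follow.

(ii) We construct successively finer partitions of $[0,T]$, with cuts at multiples of $\eta$. On each interval of the $l$th partition, $x^l$ is to be a polynomial of degree at most $l$ and $u^l$ is to be constant. Let $n_l$ be the number of intervals. For $l=0$ we cut at the multiples of $\delta_0$, so $n_0\le9T$.

Given partition $l-1$, first add the multiples of $\delta_l$. On each resulting interval $x^l$ is a polynomial of degree at most $l$. The strategy $u^l(t)$ is determined by the signs at $t'$ of the polynomials

$$H_i(x^l,a)-H_i(x^l,b),\qquad \{a,b\}\subset U(i). \tag{3.3}$$

There are at most $m/2$ of these. The sign of each, with zero counted as a sign, changes at most $2l$ times. Cutting at these changes gives

$$n_l\le(1+ml)(n_{l-1}+8TM^l).$$

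With $K=4md$ we have $1+ml\le K/2$ and $M\le K$. Hence $n_l\le9TK^{l+1}$ by induction.

(iii) Move forward from cut to cut, storing the current polynomials of $x^0,\dots,x^d,x$. The next cut is the earlier of the next restart and the first multiple of $\eta$ at which a sign in (3.3) changes. Sturm sequences and bisection locate it in polynomial time.

It remains to bound the numbers involved. Let $B$ be a common denominator of the entries of $P$ and $k$. The restart values and the cuts are multiples of $\eta$. So the coefficients of $x^l$ on all intervals have the common denominator $B_l$, where $B_0=1/\eta$ and $B_l=B_{l-1}B\,l!\,\eta^{-l}$. Those of $x$ have denominator $B_{d+1}$.

The nonconstant coefficients of $x^l$ are bounded by one plus twice the largest coefficient of $x^{l-1}$, and the constant term is then bounded through $\|x^l\|\le3T$. The same applies to $x$. Thus all numbers have bit length polynomial in $L$, $d$ and $\log(1/\eta)$. □

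For very long horizons there is a bound independent of $T$. It comes from the classical estimate for implicit steps of Crandall and Liggett [9], whose short proof in this setting we include.

**Lemma 3.1** $N(m,T,\varepsilon)\le\lceil4m^2/\varepsilon^2\rceil$.

*Proof* Let $n$ be this integer and $\sigma=T/n$. Put $y_0=0$ and $y_j=y_{j-1}+\sigma h(y_j)$. This equation reads

$$y_j=(1+\sigma)^{-1}\min_v[y_{j-1}+\sigma k(v)+\sigma P(v)y_j].$$

The right side is a contraction in $y_j$. So the solution exists, and $\|y_j\|\le j\sigma$.

Let $a_j(t)=\|c(t)-y_j\|$. We have

$$\frac d{dt}(c-y_j)=h(c)-h(y_j)+\sigma^{-1}[(c-y_{j-1})-(c-y_j)].$$

As in Lemma 2.1 this gives $\dot a_j\le(a_{j-1}-a_j)/\sigma$, and hence $(a_j^2)^{\cdot}\le(a_{j-1}^2-a_j^2)/\sigma$. The functions $(t-j\sigma)^2+j\sigma^2$ satisfy the last relation with equality. They dominate $a_j^2$ when $j=0$ or $t=0$, and so, by induction on $j$, everywhere. Thus $\|c(T)-y_n\|\le T/\sqrt n$.

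Let $v_j$ minimize $H(y_j,\cdot)$, so that $y_j=(I-\sigma Q(v_j))^{-1}(y_{j-1}+\sigma k(v_j))$. Use $v_n,\dots,v_1$ in this order for independent exponential durations of mean $\sigma$. The expected total cost is then $y_n$. The total duration has mean $T$ and standard deviation $T/\sqrt n$. Stopping at elapsed time $T$, or prolonging $v_1$ until then, changes the expected cost by at most $T/\sqrt n$.

We obtain a random schedule with at most $n$ pieces for which $E\sum_i[J_i(u)-J^*_i]\le2s/\sqrt n\le\varepsilon$. The summands are nonnegative, so some realization has loss at most $\varepsilon$. □

## 4. Lower Bounds

For integers $R\ge2$ and $d\ge1$ define the attenuation factor

$$\Gamma=\prod_{l=1}^d\max\{1,\ 4(2R)^l/T\}. \tag{4.1}$$

**Theorem 4.1** There is a model of size at most $400Rd$, with at most four controls in each state, in which every schedule with at most $R^d/2$ pieces has loss greater than

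$$2^{-18d-17}R^{-2d}\,\Gamma^{-1}.$$

*Proof* See the Appendix. □

The proof gives a slightly larger bound. Hence by (2.2) the model may be perturbed so that all transition probabilities are positive. It then satisfies the strong ergodicity assumption of [1]. Any piecewise constant choice of minimizers along $c(t)$ has zero loss. Taking $R=2$ and $T=1$, we see that the algorithm of [1] can be forced to change its strategy $2^{\Omega(s)}$ times in one unit of time.

**Theorem 4.2** Let $R=2^r$. Given a Boolean formula in conjunctive normal form with $q$ clauses and $rd$ variables, there is a model of size at most $400Rd+2(q+1)^2$ with two states, $+$ and $-$, such that

(i) $J^*_+-J^*_-=0$ if the formula is unsatisfiable;

(ii) $J^*_+-J^*_-\ge2^{-18d-12}R^{-3d}(qd\,\Gamma)^{-1}$ if it is satisfiable.

*Proof* See the Appendix. □

Three ideas in these proofs have precedents. Linear systems are embedded in controlled chains in [5]. The multiplication of oscillations by composition is used for neural networks in [10]. Truth assignments are laid out along the time axis by Friedman [11] and Kawamura [12], in proving the hardness of integration and of general Lipschitz differential equations. In [11,12] the right side of the equation may be any polynomial time computable function. Here the oscillations must be generated by the chain itself, with no more attenuation than Theorem 3.1 makes unavoidable.

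## 5. The Exponent

Write $\mu=\log m$ and $\beta=\log(1/\varepsilon)$.

**Theorem 5.1** Let $\beta/\mu\to\infty$ and $(\log\beta)/\mu\to0$. Then, uniformly in $T$,

(i) if $1\le T\le\varepsilon^{-1/2}$,
$$\log N(m,T,\varepsilon)=(1+o(1))\big[\log T+\sqrt{2\mu\beta}\,\big];$$

(ii) if $T\ge\varepsilon^{-1/2}$,
$$(\tfrac12-o(1))\beta\le\log N(m,T,\varepsilon)\le(2+o(1))\beta .$$

*Proof* The hypotheses imply $\mu\to\infty$, $\mu=o(\sqrt{\mu\beta})$ and $\sqrt{\mu\beta}=o(\beta)$.

The upper bound in (ii) is Lemma 3.1. In case (i) the integer $d$ of Theorem 3.1 is at most $\sqrt{2(\beta+\log T)/\mu}+2$, so $\log(4d)=o(\mu)$. Hence

$$\log N\le\log T+(1+o(1))\sqrt{2\mu(\beta+\log T)}.$$

The square root is at most $\sqrt{2\mu\beta}+\sqrt{\mu/(2\beta)}\,\log T$. This gives the upper bound in (i).

For the lower bounds let

$$\Psi=\min\{\beta/2,\ \log T+\sqrt{2\mu\beta}\}.$$

In case (i), $\Psi=(1-o(1))[\log T+\sqrt{2\mu\beta}]$, and in case (ii), $\Psi=\beta/2$. It is therefore enough to show $\log N\ge(\theta-o(1))\Psi$ for each fixed $0<\theta<1$. Apply Theorem 4.1 with

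$$r=\lfloor\mu-\log(400\beta)\rfloor,\qquad R=2^r,\qquad d=\lfloor\theta\Psi/(r+1)\rfloor .$$

Then $r=(1-o(1))\mu$, $400Rd\le m$, and $\log(R^d/2)=(\theta-o(1))\Psi$. We must check that eventually

$$18d+17+2dr+\log\Gamma\le\beta. \tag{5.1}$$

The first two terms are $o(\beta)$. Bounding a sum by an integral in (4.1) gives

$$\log\Gamma\le\frac{\max\{Z,0\}^2}{2(r+1)},\qquad Z=\theta\sqrt{2\mu\beta}+r+3-(1-\theta)\log T .$$

If $Z\le0$ then $\Gamma=1$ and $2dr\le\theta\beta$. If $Z>0$ then $\log T=o(\beta)$, so $2dr=o(\beta)$, while $\log\Gamma\le(\theta^2+o(1))\beta$. In both cases (5.1) holds. □

We turn to polynomial accuracies and to running time. The *strong exponential time hypothesis* (SETH) [13] states that for every $\theta<1$ there is $p$ such that satisfiability of formulas with $n$ variables and clauses of length at most $p$ cannot be decided in time $O(2^{\theta n})$.

**Theorem 5.2** Fix integers $\tau\ge0$ and $\kappa\ge1$. Let $T=m^\tau$ and $\varepsilon=m^{-\kappa}$.

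(i) If $\kappa\ge2\tau$ then for all large $m$

$$m^{\tau+\sqrt{2(\kappa-2\tau)}-4}\le N(m,T,\varepsilon)\le m^{\tau+\sqrt{2(\kappa+\tau)}+2}.$$

(ii) Suppose $\kappa\ge3\tau$ and $\gamma:=\tau+\sqrt{2(\kappa-3\tau)}-5\ge2$. Under SETH, no algorithm computes $J^*$ within $\varepsilon$ in time $O(m^\gamma)$ for all models of size at most $m$ whose entries have $O(\log m)$ bits.

*Proof* (i) In Theorem 3.1 we have $d<\sqrt{2(\kappa+\tau)}+1$. This gives the upper bound.

For the lower bound let

$$j=\big\lfloor\sqrt{2(\kappa-2\tau)}-5/2\big\rfloor,\qquad d=\tau+j,\qquad j^+=\max\{j,0\}.$$

If $d<1$ the assertion is trivial. Otherwise take $R=\lfloor m/(400d)\rfloor$. Since $4(2R)^l\le m^l$,

$$\Gamma\le m^{j^+(j^++1)/2}. \tag{5.2}$$

We claim that $2d+j^+(j^++1)/2<\kappa$. If $j<0$ this follows from $d<\tau$. If $j\ge0$ it follows from $j(j+5)<2(\kappa-2\tau)$. So for large $m$ Theorem 4.1 gives $N>R^d/2$. Finally $d>\tau+\sqrt{2(\kappa-2\tau)}-7/2$.

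(ii) Now let $j=\lfloor\sqrt{2(\kappa-3\tau)}-7/2\rfloor$ and $d=\tau+j$. Then $d>\gamma+1/2$, and as above

$$3d+j^+(j^++1)/2<\kappa. \tag{5.3}$$

Take a formula with $n$ variables and clauses of length at most $p$. It has $q=O(n^p)$ distinct clauses. Put $R=2^{\lceil n/d\rceil}$ and $m=800Rd$, adding unused variables if necessary. For large $n$ the model of Theorem 4.2 has size at most $m$. By (5.2) and (5.3), the gap in that theorem exceeds $10\varepsilon$.

The model has $O(m^2)$ entries. The Appendix gives them by explicit formulas involving $\ln2$ and exponentials, in which all multipliers are bounded by fixed powers of $m$. In time $m^{2+o(1)}$ we can therefore compute stochastic rows, with entries of $O(\log m)$ bits, within $\varepsilon/T$ of the true rows in the $\ell^1$ norm. By (2.2) this changes $J^*$ by at most $\varepsilon$.

An algorithm of the stated kind would now give $J^*_+-J^*_-$ within $4\varepsilon$, and so decide satisfiability. The total time would be $m^{\gamma+o(1)}=2^{(\gamma/d+o(1))n}$. Since $\gamma/d<1$ does not depend on $p$, this contradicts SETH. □

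When $\log\log(2T/\varepsilon)=o(\log m)$, the running time in Theorem 3.1 is

$$T\cdot2^{(1+o(1))\sqrt{2\log m\,\log(T/\varepsilon)}}\cdot\operatorname{poly}(m,L,\beta).$$

The instances of Theorem 5.2 lie in this range, and they show that both leading factors are needed.

**Corollary 5.1** Assume SETH, and let $0<\theta<1$ and $C>0$. No algorithm computes $J^*$ within $\varepsilon$ in time

$$T^C\,2^{\theta\sqrt{2\log m\,\log(T/\varepsilon)}}\operatorname{poly}(m,L,\beta),\quad\text{or in time}\quad T^\theta\,2^{C\sqrt{\log m\,\log(T/\varepsilon)}}\operatorname{poly}(m,L,\beta).$$

*Proof* Apply Theorem 5.2(ii). The polynomial factor is $O(m^{C'})$ with $C'$ independent of $\tau$ and $\kappa$. In the first case take $\tau=0$ and $\kappa$ large, so that $\theta\sqrt{2\kappa}+C'\le\sqrt{2\kappa}-5$. In the second take $\kappa=3\tau$ and $\tau$ large, so that $\theta\tau+2C\sqrt\tau+C'\le\tau-5$. □

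We have not determined the constant in Theorem 5.1(ii).

## Appendix: Proofs of Theorems 4.1, 4.2

The model is built by adding states one after another. A new state jumps only to old ones, so the old components of $c(t)$ never change.

A *signal of weight $A$* is a function on $[0,T]$ of the form $\alpha c(t)/T$, where $\alpha$ is a row vector with $\alpha\mathbf 1=0$ and $\sum_i|\alpha_i|\le A$. A linear combination $\sum b_j\ell_j$ of signals of weights $A_j$ is a signal of weight $\sum|b_j|A_j$.

**Lemma A1** Let $\ell_1,\dots,\ell_q$ be signals of weight $A$, let $0<\lambda\le1$, and put $g=\max\{0,\min_a\ell_a\}$. Let $z$ solve

$$\dot z=\lambda(g-z),\qquad z(0)=0.$$

One can add two states $+$ and $-$, with $q$ and $q+1$ controls, such that $z=qA(c_+-c_-)/T$. In particular $z$ is a signal of weight $2qA$.

*Proof* Write $\ell_a=\alpha^ac/T$. Choose a probability vector $\pi$ on the old states with $\pi_i\ge\sum_a|\alpha_i^a|/(qA)$, placing any remaining mass on the first state. Each $\pi+\alpha^a/(qA)$ is then a probability vector.

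Both new states have zero cost and are left at rate $\lambda$. Under control $a\in\{1,\dots,q\}$ the destination has distribution $\pi+\alpha^a/(qA)$. State $-$ has a further control $0$, with distribution $\pi$. Then

$$\dot c_+=\lambda\Big[\pi c-c_++\frac T{qA}\min_a\ell_a\Big],\qquad \dot c_-=\lambda\Big[\pi c-c_-+\frac T{qA}\min\{0,\min_a\ell_a\}\Big].$$

Subtracting gives the result. □

**Lemma A2** There is a model of size 6 in which $t/T$ is a signal of weight 2, and which has a concave signal $\chi$ of weight 7 with $\chi(0)=0$ and $\chi=1$ on $[3T/4,T]$.

*Proof* States 1 and 2 are absorbing with costs 0 and 1, so $c_1=0$ and $c_2=t$. In state 3 one may either stay at no cost, or incur cost rate $-1$ while jumping to state 2 at rate $1/T$. Thus

$$\dot c_3=\min\{0,\ -1+(t-c_3)/T\}.$$

The solution is $c_3=t-2T(1-e^{-t/T})$ until $t=T\ln2$, and $c_3=-(1-\ln2)T$ afterwards. It is convex. Take $\chi=(c_1-c_3)/((1-\ln2)T)$. □

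We next define nested *cells*. The only cell of level 0 is $[3T/4,T]$. The middle half of each cell of level $l-1$ is divided into $R$ equal cells of level $l$, with *indices* $1,\dots,R$. There are $R^l$ cells of level $l$, each of length

$$D_l=\frac{T}{4(2R)^l}.$$

Within a cell, $\xi\in[0,1]$ denotes the relative position of $t$.

A *template* is a continuous function $\phi:\mathbb R\to[0,1]$ which vanishes outside $(0,15/16)$ and is affine between consecutive multiples of $1/16$. Templates $\phi_1,\dots,\phi_R$ define a *pattern* $\Phi$ of level $l\ge1$. It equals $\phi_j(\xi)$ on every cell of level $l$ with index $j$, and is zero outside these cells. Its *average* is

$$\bar\Phi(t)=\frac1{1-e^{-\Delta}}\int_0^\Delta\Phi(t-\sigma)e^{-\sigma}d\sigma,\qquad \Delta=D_l/16 .$$

Since templates vanish on $[15/16,1]$, the average on a cell depends only on the template of that cell. It is zero outside the interiors of the cells.

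Two templates will be needed.

- $W$ is 1 on $[3/16,12/16]$ and 0 outside $(2/16,13/16)$. On a cell carrying $W$, the average is 1 for $1/4\le\xi\le3/4$, and is 0 unless $1/8<\xi<7/8$.
- $Y(\xi)=\xi$ on $[0,14/16]$. On a cell carrying $Y$, the average is $\xi-\rho_l$ for $1/16\le\xi\le7/8$. Here
$$\rho_l=\frac1{D_l(1-e^{-\Delta})}\int_0^\Delta\sigma e^{-\sigma}d\sigma\in[0,1/16].$$

Put $A_0=2^7$ and $A_l=2^{17}R^2\max\{1,1/D_l\}A_{l-1}$. By (4.1),

$$A_d=2^{17d+7}R^{2d}\,\Gamma. \tag{A1}$$

**Lemma A3** There is a model of size at most $400Rd-4$, extending that of Lemma A2 and having at most four controls per state, in which the average of every pattern of level $l$ is a signal of weight $A_l$, for $1\le l\le d$.

*Proof* We construct at the same time signals $y_l,w_l$ of weight $A_l$, for $0\le l\le d$, with two properties:

(a) if $w_l(t)>0$, then $t$ lies in a cell of level $l$ and $y_l(t)=\xi$;

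(b) $w_l\ge1$ on the middle half of each cell of level $l$.

Start with $y_0=4t/T-3\chi$ and $w_0=4y_0$, which have weight $116\le A_0$. On $[3T/4,T]$ we have $y_0=\xi$. For $t\le3T/4$ concavity gives $\chi\ge4t/(3T)$, so $w_0\le0$. Thus (a) and (b) hold.

Suppose level $l-1$ has been built. For each of the $16R-1$ multiples $a$ of $1/(32R)$ in $(1/4,3/4)$, let

$$g_a=\max\Big\{0,\ \min\{\chi+32R(y_{l-1}-a\chi),\ \ \chi-32R(y_{l-1}-a\chi),\ \ w_{l-1}\}\Big\}.$$

We claim that

$$g_a=\max\{0,\,1-32R|\xi-a|\}\ \text{ on each cell of level }l-1,\qquad g_a=0\ \text{ elsewhere.} \tag{A2}$$

If $w_{l-1}(t)\le0$, both sides vanish by (b). If $w_{l-1}(t)>0$, then $\chi=1$ and $y_{l-1}=\xi$ by (a), so the smaller of the first two terms is $1-32R|\xi-a|$. When this is positive, $t$ lies in the middle half of its cell, and the third term is at least 1. This proves (A2).

The three signals in $g_a$ have weight $65RA_{l-1}$. By Lemma A1 with $q=3$ and $\lambda=1$, the solution of $\dot z_a=g_a-z_a$, $z_a(0)=0$, becomes a signal of weight $390RA_{l-1}$. Doing this for all $a$ increases the size by $25(16R-1)$.

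Now let $\Phi$ be any pattern of level $l$. Its average satisfies $\bar\Phi(0)=0$ and

$$\frac{d\bar\Phi}{dt}=f-\bar\Phi,\qquad f(t)=\frac{\Phi(t)-e^{-\Delta}\Phi(t-\Delta)}{1-e^{-\Delta}} .$$

The function $f$ is continuous, is the same on all cells of level $l-1$, and vanishes outside their open middle halves. Since $\Delta=D_{l-1}/(32R)$, it is affine between consecutive multiples of $1/(32R)$ in the coordinate $\xi$ of those cells. By (A2), $f=\sum_af_ag_a$, where $f_a$ is the value of $f$ at $\xi=a$. Moreover

$$|f_a|\le(1-e^{-\Delta})^{-1}\le1+1/\Delta\le17\max\{1,1/D_l\}.$$

Hence $\bar\Phi=\sum_af_az_a$. This is a signal of weight

$$16\cdot17\cdot390\,R^2\max\{1,1/D_l\}A_{l-1}\le A_l-1 .$$

Let $w_l$ be the average of the pattern whose templates all equal $W$. Let $y_l$ be $\rho_l\chi$ plus the average of the pattern whose templates all equal $Y$. Both have weight $A_l$, and they satisfy (a) and (b).

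The final size is $6+25(16R-1)d\le400Rd-4$. □

**Proof of Theorem 4.1** In the model of Lemma A3 the signal $\ell=2w_d-\chi$ has weight $3A_d$. On each cell of level $d$ it equals $-1$ on the first eighth and $+1$ on the middle half.

Add one state $i$, built like the state $-$ of Lemma A1 from the single signal $\ell$, with $\lambda=1/T$. It has two controls, so the size is now at most $400Rd$. Also

$$H_i(c(t),1)-H_i(c(t),0)=\ell(t)/(3A_d).$$

A schedule $u$ with at most $R^d/2$ pieces is constant on the interiors of at least $R^d/2$ cells of level $d$. In each such cell, whichever control is used in state $i$, we have $H_i(c,u)-h_i(c)=1/(3A_d)$ for a time at least $D_d/8$.

Let $G=c^u-c\ge0$. By (2.1),

$$\dot G_i=Q_i(u)G+H_i(c,u)-h_i(c)\ge-G_i/T+H_i(c,u)-h_i(c).$$

Therefore

$$\frac{G_i(T)}T\ge\frac1{eT}\cdot\frac{R^d}2\cdot\frac{D_d}8\cdot\frac1{3A_d}=\frac{2^{-d}}{192e\,A_d}.$$

Since $192e<2^{10}$, the result follows from (A1). □

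**Proof of Theorem 4.2** Divide the variables into $d$ blocks of $r$ variables. Identify the indices of the cells of level $l$ with the $R$ assignments to block $l$.

For each clause $C$ and level $l$, form the pattern whose $j$th template is $W$ if assignment $j$ makes some literal of $C$ true, and is zero otherwise. Let $V_C$ be the sum of the averages of these $d$ patterns. By Lemma A3 it is a nonnegative signal of weight $dA_d$. Apply Lemma A1 to the $q$ signals $V_C$ with $\lambda=1/T$. This gives

$$J^*_+-J^*_-=\frac1{qdA_dT}\int_0^Te^{-(T-t)/T}\min_CV_C(t)\,dt. \tag{A3}$$

A time $t$ lies in the interior of at most one cell of each level. The indices of these cells form a partial assignment. If $V_C(t)>0$, this partial assignment satisfies $C$. So the integrand in (A3) vanishes identically when the formula is unsatisfiable.

Conversely, a satisfying assignment determines nested cells of levels $1,\dots,d$. The middle half of the last one lies in the middle half of each of them. On this interval, of length $D_d/2$, every $V_C$ is at least 1. Hence

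$$J^*_+-J^*_-\ge\frac{D_d}{2e\,qdA_dT}=\frac{(2R)^{-d}}{8e\,qdA_d}.$$

Since $8e<2^5$, the result follows from (A1). □
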